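# On the Sharp Threshold for Client Consensus in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng et al. (2025) bound the non-convex error of FedAvg by its *client consensus dynamics*, the average squared norm of the aggregated update. They assume that this quantity decays. We determine when it does. Let $h=\eta_lKL$ measure the length of a local run, and let $\gamma$ bound the squared ratio of local to aggregated updates. Standard drift analysis gives convergence for $\gamma\lesssim h^{-2}$. We prove convergence, with no decay assumption, for $\gamma\le h^{-4}/8$, provided that the local losses are bounded below or have bounded dissimilarity. For $K\ge3$ this threshold is optimal up to a constant: beyond it, no server rule can guarantee convergence. We also lower the heterogeneity floor of the consensus dynamics from $h^2\sigma_g^2$ to the optimal $h^4\sigma_g^2$. The proofs use an explicit surrogate loss whose gradient matches the local update to second order in $h$, with no regularity assumption on the Hessian. The analysis also covers the adaptive aggregator FedAWARE.

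## 1 Introduction

In federated learning, clients train a shared model through occasional communication with a server. The basic method, FedAvg (McMahan et al., 2017), averages the displacements produced by several local stochastic gradient steps. When the clients have different objectives, this average is a biased estimate of the global gradient. Worst-case analyses pay for the bias in every round, although FedAvg often behaves better in practice (J. Wang et al., 2024).

Zeng et al. (2025) proposed an explanation based on the training trajectory. Their main theorem replaces the usual heterogeneity term by the client consensus dynamics $\Psi$. It assumes that $\Psi$ decays, and its proof also bounds the local updates by a multiple of their average. Under that bound, however, a small aggregated update already forces a small gradient, up to noise. The decay assumption therefore carries most of the conclusion. This raises the question: *when do heterogeneous clients provably reach consensus, and can adaptive aggregation enlarge that range?*

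We answer it by changing the potential function. The FedAvg direction differs from the gradient of the global loss at first order in the local run length $h$. We construct a surrogate loss for which the difference is of second order (Proposition 3.1). It follows that *consensus need not be assumed as long as $\gamma h^4\le1/8$* (Theorem 4.1). This squares the admissible diversity of the standard analysis. The same range holds for FedAWARE (Corollary 4.2).

We then show that *no aggregation strategy can improve the exponent four* (Theorem 5.1), and that our noiseless FedAvg rates are tight (Theorem 5.2). Table 1 summarizes the results.

| Diversity | Previous guarantee | This paper |
|---|---|---|
| $\gamma\lesssim h^{-2}$ | $O(1/(\eta KT))$ | same rate, tight |
| $h^{-2}\lesssim\gamma\lesssim h^{-4}$ | conditional on the decay of $\Psi$ | $\Theta(\gamma h^2/(\eta KT))$ |
| $\gamma\gtrsim h^{-4}$ | conditional on the decay of $\Psi$ | no server rule converges in the worst case |

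*Table 1: Squared gradient norm after $T$ noiseless rounds, with the initial gap omitted.*

## 2 Preliminaries & Related Works

We minimize $f=\sum_{i=1}^N\lambda_if_i$ over $\mathbb R^d$, where $\lambda$ is a probability vector and $f(x^0)-\inf f\le F^*$. In round $t$, every client starts from $x_i^{t,0}=x^t$, and FedAvg performs

$$
\begin{aligned}
\textbf{Client: }&x_i^{t,k+1}=x_i^{t,k}-\eta_l\nabla F_i(x_i^{t,k},\xi_i^{t,k}),\qquad g_i^t=x^t-x_i^{t,K};\\
\textbf{Server: }&x^{t+1}=x^t-\eta_gG^t,\qquad G^t=\textstyle\sum_i\lambda_ig_i^t .
\end{aligned}
$$

Samples are independent across clients, rounds and steps. With smoothness constant $L$ and noise variance $\sigma_l^2$, we write

$$\eta=\eta_l\eta_g,\qquad h=\eta_lKL,\qquad s^2=\sigma_l^2/K .$$

As in Zeng et al. (2025), we take $0<h\le1/8$ throughout.

The normalized mean update of client $i$ is $\bar g_i(x)=\mathbb E[g_i^t\mid x^t=x]/(\eta_lK)$. Put $\bar G=\sum_i\lambda_i\bar g_i$ and $D^2=\sum_i\lambda_i\|\bar g_i\|^2$. We study three time averages:

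$$
\mathcal G=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2,\qquad
\mathcal C=\frac1T\sum_{t<T}\mathbb E\|\bar G(x^t)\|^2,\qquad
\mathcal D=\frac1T\sum_{t<T}\mathbb E\,D(x^t)^2 .
$$

The consensus dynamics of Zeng et al. is $\Psi=\frac1T\sum_t\|\mathbb EG^t\|^2/(\eta_l^2K)$. It satisfies $\mathbb E\Psi\le K\mathcal C$, with equality when the inner expectation is conditional on $x^t$.

**Heterogeneous federated optimization.** Standard non-convex analyses of FedAvg descend on $f$ and incur a drift term proportional to $h^2$ (Karimireddy et al., 2020; Koloskova et al., 2020; J. Wang et al., 2020; Jhunjhunwala et al., 2022). Z. Wang et al. (2026) replace bounded dissimilarity by lower-bounded local losses, and their drift term is again quadratic in $h$. Smaller terms are available under Hessian similarity, either with a Lipschitz Hessian (Luo et al., 2025) or with convexity (Patel et al., 2026). Control variates and local momentum reduce drift by changing the client update (Karimireddy et al., 2020; Cheng et al., 2024). We keep plain local SGD and assume neither convexity nor any further condition on Hessians.

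**Surrogate losses and fixed points.** For convex clients, local gradient descent can be analyzed as a fixed-point iteration (Malinovskiy et al., 2020). For quadratic clients, it is gradient descent on a surrogate loss (Charles and Konečný, 2021). In general the FedAvg vector field is not a gradient, and its dynamics need not converge (Charles and Rush, 2022). Our results quantify this failure. Taylor expansions identify a squared-gradient correction to the loss (Nichol et al., 2018; Barrett and Dherin, 2021; Dandi et al., 2022), but their remainders require higher-order smoothness.

**Adaptive weighting.** FedAWARE (Zeng et al., 2025) keeps moving averages $m_i^0=g_i^0$ and $m_i^t=(1-\alpha)m_i^{t-1}+\alpha g_i^t$, with $\alpha\in(0,1]$. It sets $x^{t+1}=x^t-\eta_gd^t$, where $d^t$ is the shortest vector in the convex hull of $m_1^t,\dots,m_N^t$. This is the common descent direction of multi-objective optimization (Désidéri, 2012).

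## 3 Proposed Surrogate Objective

Fix an $L$-smooth client loss $f_i$. Let $x_0=x$ and $x_{k+1}=x_k-\eta_l\nabla f_i(x_k)$ be its noiseless local run. Define the normalized update and the surrogate loss by

$$
u_i(x)=\frac1K\sum_{k<K}\nabla f_i(x_k),\qquad
\tilde f_i(x)=\frac1K\sum_{k<K}\Big[f_i(x_k)+\frac{\eta_l}2\sum_{j<k}\|\nabla f_i(x_j)\|^2\Big].\tag{1}
$$

The surrogate is used only in the analysis.

**Proposition 3.1 (Second-order surrogate).** *For all $x,y$,*

$$\max\Big\{\inf f_i,\;f_i(x)-\tfrac{3h}L\|\nabla f_i(x)\|^2\Big\}\le\tilde f_i(x)\le f_i(x),$$

$$\big|\tilde f_i(y)-\tilde f_i(x)-\langle u_i(x),y-x\rangle\big|\le\tfrac{h^2}2\|u_i(x)\|\,\|y-x\|+L\|y-x\|^2 .$$

**Why the first-order error cancels.** Write $a_k=\nabla f_i(x_k)$, so that $x_k=x-\eta_l\sum_{j<k}a_j$. Differentiating (1) formally gives

$$\mathrm d\tilde f_i=\langle u_i,\mathrm dx\rangle+\frac{\eta_l}K\sum_{j<k}\langle a_j-a_k,\mathrm da_j\rangle .$$

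The differences $a_j-a_k$ supply one factor of $h$, and the sum over local steps supplies another. Appendix A.2 proves the proposition with finite differences, so second derivatives are never needed.

## 4 Convergence Guarantees

We first recall what existing arguments give, and then state the improvement.

### 4.1 Common Analysis of FedAvg

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Unbiasedness).** The stochastic gradient $\nabla F_i(x,\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_l^2$.

**Assumption 4.3 (Finite gap).** One of the following holds.

- (a) Every $f_i$ is bounded below. Then we set $\Delta=\sum_i\lambda_i(f_i(x^0)-\inf f_i)$.
- (b) $\sum_i\lambda_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$. Then we set $\Delta=F^*+3h\sigma_g^2/L$.

Case (a) covers all nonnegative losses, however heterogeneous.

**Assumption 4.4 (Update diversity).** The run satisfies $\mathcal D\le\gamma\,\mathcal C+\zeta^2$, where $\gamma\ge1$ and $\zeta\ge0$.

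**The conditional bound.** Theorem 4.2 of Zeng et al. (2025) bounds $\min_t\mathbb E\|\nabla f(x^t)\|^2$ by

$$O\Big(\frac{F^*}{\eta KT}\Big)+O\big(\eta\sigma_l^2+\eta_l^2K\sigma_l^2\big)+O(\eta\Psi),\tag{2}$$

and their Property 4.1 postulates that $\Psi$ decays polynomially in $T$. The proof uses their Assumption A.1, $\mathbb E\|g_i^t\|^2\le\gamma\,\mathbb E\|G^t\|^2$ for every client, round and choice of weights. The constants in (2) depend on $\gamma$ and on the learning rates.

Assumption 4.4 is weaker than theirs, which implies it with $\zeta^2=2\gamma\|\lambda\|^2s^2$. It also follows from Assumption 4.3(b), with $\gamma=7$ and $\zeta^2=7\sigma_g^2+48h^2s^2$. Lemma A.3 proves both facts, together with

$$\mathcal G\le2\,\mathcal C+8h^2(\mathcal D+s^2).\tag{3}$$

Under Assumption 4.4, the task is therefore to bound $\mathcal C$.

**The standard drift bound.** For $\eta\le1/(12LK)$, descent on $f$ gives

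$$\mathcal C\le\frac{4F^*}{\eta KT}+16\eta L\|\lambda\|^2\sigma_l^2+15h^2(s^2+\mathcal D).\tag{4}$$

This is the argument of the works in Section 2 in our notation; it is rederived after Lemma A.4. The last term can be absorbed only when $\gamma h^2$ is below a constant.

### 4.2 Convergence without Assuming Client Consensus

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold. Run FedAvg with $\eta_l\le1/(8LK)$ and $\eta\le1/(12LK)$, and put*

$$R=\frac{\Delta}{\eta KT}+\eta L\|\lambda\|^2\sigma_l^2+\eta_l^2L^2K\sigma_l^2 .$$

*(i) The consensus dynamics satisfies*

$$\mathcal C\le18R+4h^4\mathcal D .$$

*(ii) If Assumption 4.4 holds with $\gamma h^4\le1/8$, then*

$$\mathcal C\le36R+8h^4\zeta^2,\qquad \min_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\mathcal G\le(80+288\gamma h^2)R+17h^2\zeta^2 .$$

*(iii) Suppose the oracles are mean-square smooth, that is, $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(y,\xi)\|^2\le L^2\|x-y\|^2$. Then both bounds on $\mathcal C$ also hold with $R$ replaced by*

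$$R'=\frac{\Delta+4hs^2/L}{\eta KT}+\eta L\|\lambda\|^2\sigma_l^2+h^4s^2 .$$

**Comparison with the conditional bound.** Under Assumption A.1 of Zeng et al., we have $h^2\zeta^2=2\gamma\|\lambda\|^2\eta_l^2L^2K\sigma_l^2$. Part (ii) then has the form of (2), *with both the term $\Psi$ and the hypothesis on its decay removed*. The leading noise term also carries the usual speedup factor $\|\lambda\|^2$, which equals $1/N$ for uniform weights. Without noise, $\Psi=O(1/T)$ becomes a conclusion, at learning rates independent of $T$.

**Comparison with the standard bound.** The coefficient of $\mathcal D$ falls from order $h^2$ in (4) to order $h^4$. The admissible local learning rate therefore grows from order $\gamma^{-1/2}/(LK)$ to order $\gamma^{-1/4}/(LK)$. There is also a gain under bounded dissimilarity alone.

**Corollary 4.1.** *Under Assumptions 4.1, 4.2 and 4.3(b), and with the learning rates of Theorem 4.1, $\mathcal C=O(R+h^4\sigma_g^2)$. If the oracles are mean-square smooth, then FedAvg with $\eta_g=1$ and a tuned constant $\eta_l$ attains*

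$$\mathcal C=O\bigg(\sqrt{\frac{LF^*\|\lambda\|^2\sigma_l^2}{KT}}+S^{2/5}\Big(\frac{LF^*}T\Big)^{4/5}+\frac{LF^*+S^2}T\bigg),\qquad S^2=\sigma_g^2+s^2 .$$

Tuning the standard bound gives $S^{2/3}(LF^*/T)^{2/3}$ in place of the middle term.

**Convergence of FedAWARE.** The adaptive bound of Zeng et al. (their Corollary 4.1) contains an uncontrolled consensus term, multiplied by a $\chi^2$ divergence between the applied and nominal weights. The surrogate removes both. Let $\tilde{\mathcal C}=\frac1T\sum_{t<T}\mathbb E\|d^t\|^2/(\eta_lK)^2$.

**Corollary 4.2.** *Let Assumptions 4.1–4.3 hold. Run FedAWARE with $\eta_l\le1/(8LK)$ and $\eta\le\alpha/(12LK)$. Then*

$$\tilde{\mathcal C}\le\tilde R+2h^4\mathcal D,\qquad \tilde R=\frac{2\Delta}{\eta KT}+8\Big(\alpha+\frac1{\alpha T}\Big)\|\lambda\|^2s^2+9h^2s^2 .$$

*If moreover $\mathcal D\le\gamma\tilde{\mathcal C}$ and $\gamma h^4\le1/8$, then*

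$$\mathcal G\le\frac1T\sum_{t<T}\sum_i\lambda_i\mathbb E\|\nabla f_i(x^t)\|^2\le4\gamma\tilde R+4h^2s^2 .$$

### 4.3 Why does Local Update Diversity Grow?

Zeng et al. observe experimentally that the ratio of local to aggregated update norms increases during training. Its time-averaged version is $\sqrt{\mathcal D/\mathcal C}$. Consider noiseless FedAvg on a problem where the local updates do not vanish, so that $\liminf_T\mathcal D>0$. Theorem 4.1(i) gives

$$\liminf_{T\to\infty}\sqrt{\mathcal D/\mathcal C}\ \ge\ \frac1{2h^2}.$$

Persistent disagreement between clients thus forces a diversity of order $h^{-2}$, whereas (4) forces only order $h^{-1}$. The next section shows that the diversity can stay at order $h^{-2}$ forever.

## 5 Worst-Case Evaluation

A *server rule* is any map, possibly randomized, from the local updates received so far to the next model. This includes adaptive weights, momentum and arbitrary server learning rates. The clients keep fixed values of $\eta_l$ and $K$. Below, $c>0$ is a universal constant.

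**Theorem 5.1 (The threshold is sharp).** *Let $K\ge3$, $\sigma_g>0$ and $T\ge1$. For every server rule in dimension $2\lceil72\log(2T)\rceil$, there are two equally weighted noiseless clients with the following properties.*

*(i) Assumptions 4.1 and 4.3(b) hold, and $\sup f-\inf f\le h^2\sigma_g^2/L$.*

*(ii) At every point, and for all weights $\tilde\lambda$ summing to one,*

$$\Big\|\sum_i\tilde\lambda_i\bar g_i\Big\|^2\ge ch^4\sigma_g^2,\qquad \max_i\|\bar g_i\|^2\le\min\Big\{\sigma_g^2,\ \frac{10^7}{h^4}\Big\|\sum_i\tilde\lambda_i\bar g_i\Big\|^2\Big\}.$$

*(iii) $\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2\ge ch^2\sigma_g^2$.*

*For FedAvg and FedAWARE, the losses can also be taken bounded, uniformly in $T$, with (ii) holding along the run.*

These problems satisfy the smoothness, noise, dissimilarity and diversity assumptions of Zeng et al., with $\gamma=10^7h^{-4}$. Yet the consensus dynamics decays for no choice of weights. In the construction, $K$ local steps cross exactly one period of an oscillating slope, so every update is a constant vector.

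**Theorem 5.2 (The rates are sharp).** *Consider noiseless FedAvg with $K\ge3$ and $1/T\le\eta KL\le1/12$.*

*(i) Over problems satisfying Assumptions 4.1 and 4.3(b) with initial gap at most $F^*$,*

$$\sup\mathcal C=\Theta\bigg(\frac{F^*}{\eta KT}+\sigma_g^2\min\Big\{h^2,\frac1{\eta_gT}\Big\}+h^4\sigma_g^2\bigg).$$

*(ii) If $\gamma\ge2$ and $T\ge\gamma/\eta_g$, some problem satisfies Assumptions 4.1–4.4 with $\zeta=0$ and $\Delta>0$, and has*

$$\min_{t<T}\|\nabla f(x^t)\|^2\ge c\,(1+\gamma h^2)\frac\Delta{\eta KT}.$$

By (i), the familiar term $h^2\sigma_g^2$ is only a transient for the consensus dynamics. Part (i) also shows that the exponent $4/5$ in Corollary 4.1 is optimal over these learning rates.

**Limitations.** The improved floor and the rate $T^{-4/5}$ concern $\mathcal C$. Under bounded dissimilarity alone, the floor for $\mathcal G$ remains $h^2\sigma_g^2$, as Theorem 5.1 shows it must. Assumption 4.3 does not appear in (2), but it cannot be dropped from Theorem 4.1: without it, FedAvg can diverge at $\gamma=33h^{-2}$ (Appendix B.2). We treat full participation only, our lower bounds exclude $K=2$, and we do not claim that the noise terms or the constants are optimal.

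## 6 Conclusion

Local updates follow the gradient of an explicit surrogate up to a relative error of order $h^2$. This turns the decay of client consensus dynamics from a hypothesis into a theorem for diversity up to order $h^{-4}$. In the worst case, no aggregation rule extends this range by more than a constant factor.

## References

- Barrett, D. and Dherin, B. (2021). Implicit gradient regularization. *ICLR*.
- Charles, Z. and Konečný, J. (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- Charles, Z. and Rush, K. (2022). Iterated vector fields and conservatism, with applications to federated learning. *ALT*.
- Cheng, Z., Huang, X., Wu, P. and Yuan, K. (2024). Momentum benefits non-IID federated learning simply and provably. *ICLR*.
- Dandi, Y., Barba, L. and Jaggi, M. (2022). Implicit gradient alignment in distributed and federated learning. *AAAI*.
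- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*.
- Désidéri, J.-A. (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*.
- Glasgow, M., Yuan, H. and Ma, T. (2022). Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*.
- Jhunjhunwala, D., Sharma, P., Nagarkatti, A. and Joshi, G. (2022). FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*.
- Karimireddy, S. P. et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- Koloskova, A. et al. (2020). A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- Luo, R., Stich, S. U., Horváth, S. and Takáč, M. (2025). Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. *AISTATS*.
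- Malinovskiy, G. et al. (2020). From local SGD to local fixed-point methods for federated learning. *ICML*.
- McMahan, B. et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Nichol, A., Achiam, J. and Schulman, J. (2018). On first-order meta-learning algorithms. arXiv:1803.02999.
- Patel, K. K. et al. (2026). What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- Wang, J., Liu, Q., Liang, H., Joshi, G. and Poor, H. V. (2020). Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*.
- Wang, J., Das, R., Joshi, G., Kale, S., Xu, Z. and Zhang, T. (2024). On the unreasonable effectiveness of federated averaging with heterogeneous data. *TMLR*.
- Wang, Z., Huang, K., Johansson, K. H. and Pu, S. (2026). On federated averaging with partial participation under a general variance condition. arXiv:2611.14239.
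- Zeng, D., Xu, Z., Liu, S., Pan, Y., Wang, Q. and Tang, X. (2025). On the power of adaptive weighted aggregation in heterogeneous federated learning and beyond. *AISTATS*; arXiv:2310.02702.

## Appendix A: Convergence Guarantees

Write $\beta=\eta K$ and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Assumptions 4.1 and 4.2 hold throughout. Gradients grow at most linearly, so all iterates have finite second moments.

### A.1 Useful Lemmas

**Lemma A.1 (One local run).** *Run $K$ steps on $f_i$ from a fixed point $x_0$, with an unbiased oracle of variance at most $K\nu^2$. Put $a_k=\nabla f_i(x_k)$, $u=\frac1K\sum_{k<K}\mathbb Ea_k$ and $A=\nu+\max_{k<K}\|a_k\|_{L^2}$. Then, for $0\le j<k\le K$,*

$$\|x_k-x_j\|_{L^2}\le\eta_l\sqrt{(k-j)K}\,A,\qquad \|u-a_0\|\le hA,\qquad A\le\min\big\{\tfrac87(\|a_0\|+\nu),\ \tfrac43(\|u\|+\nu)\big\}.$$

*Proof.* Noise terms from different steps are orthogonal. Hence

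$$\|x_k-x_j\|_{L^2}\le\eta_l(k-j)(A-\nu)+\eta_l\sqrt{(k-j)K}\,\nu,$$

which gives the first claim. Smoothness then gives $\|a_k-a_0\|_{L^2}\le hA$, and averaging gives the second claim. Finally, $A\le\nu+\|a_0\|+hA\le\nu+\|u\|+2hA$, and $h\le1/8$. ∎

For the actual oracle, $\nu=s$ and $u=\bar g_i$. Thus, at every point,

$$\|\nabla f_i-\bar g_i\|\le\min\big\{\tfrac87h(\|\nabla f_i\|+s),\ \tfrac43h(\|\bar g_i\|+s)\big\}.\tag{5}$$

The next lemma compares noisy and noiseless runs, as in Glasgow et al. (2022) and J. Wang et al. (2024).

**Lemma A.2 (Noise).** *For the noiseless update $u_i$ in (1), $\|\bar g_i-u_i\|\le\frac87hs$. Moreover, $n^t=G^t/(\eta_lK)-\bar G(x^t)$ has mean zero given the past, and conditional second moment at most $\frac{64}{49}\|\lambda\|^2s^2$.*

*Proof.* Start a noisy and a noiseless run at the same point. Let $B$ be their largest $L^2$ distance over steps $0,\dots,K$. Subtracting the recursions gives $B\le\eta_lKs+hB$, so $B\le\frac87\eta_lKs$. Therefore $\|\bar g_i-u_i\|\le LB\le\frac87hs$. The conditional variance of $g_i^t$ is at most $B^2$, and the clients are conditionally independent. ∎

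**Lemma A.3 (Diversity).** *Inequality (3) holds, as do the two sufficient conditions for Assumption 4.4 stated in Section 4.1.*

*Proof.* By (5), $\|\nabla f-\bar G\|\le\frac43h(D+s)$, which gives (3).

If $\mathbb E\|g_i^t\|^2\le\gamma\mathbb E\|G^t\|^2$ for all $i,t$, then Jensen's inequality and Lemma A.2 give $\mathcal D\le\gamma(\mathcal C+2\|\lambda\|^2s^2)$.

Under Assumption 4.3(b), Minkowski's inequality and (5) give

$$D\le\|\nabla f\|+\sigma_g+\tfrac43h(D+s)\le\|\bar G\|+\sigma_g+\tfrac83h(D+s).$$

Hence $D\le\frac32(\|\bar G\|+\sigma_g)+4hs$, and so $D^2\le7\|\bar G\|^2+7\sigma_g^2+48h^2s^2$. ∎

**Lemma A.4 (Descent).** *Let $\Phi$ be continuous and bounded below. Suppose that for every $x$ there is a vector $p$ with*

$$\Phi(y)\le\Phi(x)+\langle p,y-x\rangle+3L\|y-x\|^2\ \ \text{for all }y,\qquad \|p-\bar G(x)\|\le\tfrac14\|\bar G(x)\|+r(x).\tag{6}$$

*If $\beta\le1/(12L)$, then FedAvg satisfies*

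$$\mathcal C\le\frac{4(\Phi(x^0)-\inf\Phi)}{\beta T}+16\eta L\|\lambda\|^2\sigma_l^2+\frac4T\sum_{t<T}\mathbb E\,r(x^t)^2 .$$

*Proof.* We have $\langle p,\bar G\rangle\ge\frac34\|\bar G\|^2-r\|\bar G\|\ge\frac12\|\bar G\|^2-r^2$. Lemma A.2 and $3L\beta\le\frac14$ then give

$$\mathbb E[\Phi(x^{t+1})\mid x^t]\le\Phi(x^t)-\tfrac\beta4\|\bar G(x^t)\|^2+\beta r(x^t)^2+4L\beta^2\|\lambda\|^2s^2 .$$

Take expectations, sum over $t$, and use $\beta s^2=\eta\sigma_l^2$. ∎

The choice $\Phi=f$, $p=\nabla f(x)$ and $r=\frac43h(D+s)$ gives (4).

### A.2 Proof of Proposition 3.1

We prove a version that also covers Theorem 4.1(iii). Generate the local run with a *reference oracle* that is unbiased, is mean-square smooth, and has variance at most $K\nu^2$. Define $u_i$ and $\tilde f_i$ as the expectations of the expressions in (1). We show that $u_i$ is $e^hL$-Lipschitz and that

$$\big|\tilde f_i(y)-\tilde f_i(x)-\langle u_i(x),y-x\rangle\big|\le\tfrac{h^2}2(\|u_i(x)\|+\nu)\|y-x\|+L\|y-x\|^2,\tag{7}$$

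$$\max\Big\{\inf f_i,\ f_i-\tfrac{3h}L(\|\nabla f_i\|^2+\nu^2)\Big\}\le\tilde f_i\le f_i+\tfrac{h^2\nu^2}{4L}.\tag{8}$$

Proposition 3.1 is the case of the exact gradient oracle, for which $\nu=0$.

**Coupling.** Run the oracle from $x$ and from $y$ with the same samples. Put

$$\delta=y-x,\qquad \delta_k=y_k-x_k,\qquad a_k=\nabla f_i(x_k),\qquad a_k'=\nabla f_i(y_k).$$

Let $w_k$ be the oracle's answer at $y_k$ minus its answer at $x_k$. Then $\delta_k=\delta-\eta_l\sum_{j<k}w_j$ and $\|w_k\|_{L^2}\le L\|\delta_k\|_{L^2}$. By induction, $\|\delta_k\|_{L^2}\le(1+\eta_lL)^k\|\delta\|\le e^h\|\delta\|$. This proves the Lipschitz claim.

**Cancellation.** Smoothness gives

$$f_i(y_k)-f_i(x_k)=\langle a_k,\delta\rangle-\eta_l\sum_{j<k}\langle a_k,w_j\rangle+\epsilon_k,\qquad |\epsilon_k|\le\tfrac L2\|\delta_k\|^2 .$$

Given the samples before step $j$, the vector $a_j$ is fixed and $w_j$ has mean $a_j'-a_j$. Therefore

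$$\tfrac12\mathbb E\big(\|a_j'\|^2-\|a_j\|^2\big)=\mathbb E\langle a_j,w_j\rangle+\tfrac12\mathbb E\|a_j'-a_j\|^2 .$$

Inserting both identities into the definition of $\tilde f_i$ yields

$$\tilde f_i(y)-\tilde f_i(x)=\langle u_i(x),\delta\rangle+\frac{\eta_l}K\sum_{0\le j<k<K}\mathbb E\langle a_j-a_k,w_j\rangle+\epsilon,$$

where $|\epsilon|\le(\frac12+\frac h4)e^{2h}L\|\delta\|^2\le L\|\delta\|^2$.

**Bounding the middle term.** Lemma A.1 gives $\|a_j-a_k\|_{L^2}\le\eta_lL\sqrt{(k-j)K}\,A$. By Cauchy–Schwarz,

$$\sum_{j<k<K}\sqrt{k-j}\le\sqrt{\frac{K^2}2\cdot\frac{K^3}6}=\frac{K^{5/2}}{\sqrt{12}} .$$

The middle term thus has absolute value at most $e^hh^2A\|\delta\|/\sqrt{12}$. Since $A\le\frac43(\|u_i(x)\|+\nu)$ and $4e^{1/8}/(3\sqrt{12})<\frac12$, we obtain (7).

**Comparison with $f_i$.** The bound $\tilde f_i\ge\inf f_i$ is immediate. The usual one-step descent inequality sums to

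$$\mathbb E\Big[f_i(x_k)+\frac{\eta_l}2\sum_{j<k}\|a_j\|^2\Big]\le f_i(x)+\frac k2L\eta_l^2K\nu^2 .$$

Averaging over $k$ gives the upper bound in (8). Finally, $\|x_k-x\|_{L^2}\le hA/L$, so smoothness gives

$$\mathbb Ef_i(x_k)\ge f_i(x)-\tfrac hL\big(1+\tfrac h2\big)A^2 .$$

Use $A^2\le\frac{128}{49}(\|a_0\|^2+\nu^2)$ and $\frac{17}{16}\cdot\frac{128}{49}<3$ to finish (8). ∎

### A.3 Proof of Theorem 4.1

**Choice of surrogate.** For (i) and (ii), take the exact gradient as reference oracle and set $(\nu,b,\omega)=(0,\frac87hs,hs)$. For (iii), take the actual oracle and set $(\nu,b,\omega)=(s,0,h^2s)$. In both cases $\|u_i-\bar g_i\|\le b$. Define

$$\tilde f=\sum_i\lambda_i\tilde f_i,\qquad U=\sum_i\lambda_iu_i,\qquad \varepsilon=\frac{h^2}2\Big(\sum_i\lambda_i\|u_i\|+\nu\Big).$$

Averaging (7), and using $\varepsilon\le\frac{h^2}2(D+b+\nu)$, gives

$$\tilde f(y)\le\tilde f(x)+\langle U(x),y-x\rangle+\varepsilon(x)\|y-x\|+L\|y-x\|^2,\qquad \varepsilon+b\le\tfrac{h^2}2D+\tfrac65\omega .\tag{9}$$

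We also have

$$\tilde f(x^0)-\inf\tilde f\le\Delta+4h\nu^2/L .\tag{10}$$

In case (a) of Assumption 4.3, this follows directly from (8). In case (b), we use (8), $\|\nabla f\|^2\le2L(f-\inf f)$ and $6h\le1$ to get

$$\tilde f\ge f-\tfrac{3h}L\big(\|\nabla f\|^2+\sigma_g^2+\nu^2\big)\ge\inf f-\tfrac{3h}L(\sigma_g^2+\nu^2),$$

and the upper bound in (8) completes (10).

**Smoothing.** The term $\varepsilon\|y-x\|$ in (9) does not cancel zero-mean noise. Following Davis and Drusvyatskiy (2019), we pass to the Moreau envelope

$$\Phi(x)=\min_z\big\{\tilde f(z)+3L\|z-x\|^2\big\}.$$

The minimum is attained because $\tilde f$ is continuous and bounded below. The function $\Phi-3L\|\cdot\|^2$ is finite and concave, so $\Phi$ is continuous. Also $\inf\tilde f\le\Phi\le\tilde f$, so (10) holds for $\Phi$.

Fix $x$, take a minimizer $z$, and put $p=6L(x-z)$. The bound $\Phi(y)\le\tilde f(z)+3L\|z-y\|^2$ is the first condition in (6).

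For the second condition, compare $z$ with $z+\tau e$, where $e$ is a unit vector and $\tau>0$. Minimality and (9) give

$$0\le\tau\langle U(z)-p,e\rangle+\tau\varepsilon(z)+4L\tau^2 .$$

Dividing by $\tau$ and letting $\tau\to0$ shows that $\|p-U(z)\|\le\varepsilon(z)$.

The Lipschitz constants of $U$ and $\varepsilon$ sum to at most $(1+h^2/2)e^hL\le\frac65L$. Since $\|x-z\|=\|p\|/(6L)$, we get $\|p-U(x)\|\le\varepsilon(x)+\frac15\|p\|$. Hence $\|p-U(x)\|\le\frac14\|U(x)\|+\frac54\varepsilon(x)$. Replacing $U$ by $\bar G$ and using (9),

$$\|p-\bar G(x)\|\le\tfrac14\|\bar G(x)\|+r(x),\qquad r=\tfrac58h^2D+\tfrac32\omega .$$

**Putting together.** Since $4r^2\le4h^4D^2+18\omega^2$, Lemma A.4 gives

$$\mathcal C\le\frac{4(\Delta+4h\nu^2/L)}{\beta T}+16\eta L\|\lambda\|^2\sigma_l^2+18\omega^2+4h^4\mathcal D .$$

As $h^2s^2=\eta_l^2L^2K\sigma_l^2$, this proves (i) and its version in (iii).

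Under Assumption 4.4 with $\gamma h^4\le1/8$, the last term is at most $\frac12\mathcal C+4h^4\zeta^2$. This proves the bound on $\mathcal C$ in (ii) and its version in (iii). Finally, (3) gives

$$\mathcal G\le(2+8\gamma h^2)(36R+8h^4\zeta^2)+8h^2\zeta^2+8h^2s^2 .$$

The bound on $\mathcal G$ follows from $h^2s^2\le R$ and $16h^4+64\gamma h^6\le9h^2$. ∎

### A.4 Proof of Corollary 4.1

Apply Theorem 4.1 with $\gamma=7$ and $\zeta^2=7\sigma_g^2+48h^2s^2$. This is allowed by Lemma A.3 and $7h^4\le1/8$, and it gives the first claim.

For $\eta_g=1$ and $h\le1/12$, part (iii) gives

$$\mathcal C=O\Big(\frac{LF^*}{hT}+\frac{S^2}T+h\|\lambda\|^2s^2+h^4S^2\Big).$$

Choose

$$h=\min\Big\{\frac1{12},\ \Big(\frac{LF^*}{T\|\lambda\|^2s^2}\Big)^{1/2},\ \Big(\frac{LF^*}{TS^2}\Big)^{1/5}\Big\}.\qquad∎$$

### A.5 Proof of Corollary 4.2

Use the exact reference oracle, so that $\omega=hs$. In this proof, $m_i^t$ and $d^t$ are divided by $\eta_lK$, so $x^{t+1}=x^t-\beta d^t$.

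Put $m^t=\sum_i\lambda_im_i^t$. This vector lies in the convex hull whose shortest element is $d^t$. Therefore $\langle m^t,d^t\rangle\ge\|d^t\|^2$.

**Tracking error.** Let $e^t=m^t-U(x^t)$ and $b^t=\bar G(x^t)-U(x^t)$. Then $e^0=n^0+b^0$ and

$$e^t=(1-\alpha)\big(e^{t-1}+U(x^{t-1})-U(x^t)\big)+\alpha(n^t+b^t).$$

Unrolling gives $\|e^t\|\le\ell_t+\|Z^t\|+b$, where

$$\ell_t=\tfrac65L\beta\sum_{j<t}(1-\alpha)^{t-j}\|d^j\|,\qquad Z^t=(1-\alpha)^tn^0+\alpha\sum_{j=1}^t(1-\alpha)^{t-j}n^j .$$

Young's convolution inequality and $L\beta\le\alpha/12$ give $\sum_t\ell_t\|d^t\|\le\frac1{10}\sum_t\|d^t\|^2$. Orthogonality of the $n^j$ gives

$$\frac1T\sum_{t<T}\mathbb E\|Z^t\|^2\le\frac{64}{49}\Big(\alpha+\frac1{\alpha T}\Big)\|\lambda\|^2s^2 .$$

**Descent.** Put $r_t=\|Z^t\|+\frac{h^2}2D(x^t)+\frac65hs$. By (9), on every sample path,

$$\tilde f(x^{t+1})-\tilde f(x^t)\le-\beta\|d^t\|^2+\beta(\ell_t+r_t)\|d^t\|+L\beta^2\|d^t\|^2 .$$

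Use $r_t\|d^t\|\le\frac14\|d^t\|^2+r_t^2$, sum over $t$, and apply (10). Since $1-\frac1{10}-\frac14-\frac1{12}\ge\frac12$,

$$\frac12\sum_{t<T}\|d^t\|^2\le\frac\Delta\beta+\sum_{t<T}r_t^2 .$$

The first claim follows from $2r_t^2\le6\|Z^t\|^2+2h^4D(x^t)^2+9h^2s^2$.

Under the additional hypothesis, $2h^4\mathcal D\le\frac14\tilde{\mathcal C}$, so $\mathcal D\le\frac43\gamma\tilde R$. By (5),

$$\|\nabla f\|^2\le\sum_i\lambda_i\|\nabla f_i\|^2\le\big(\tfrac76D+\tfrac43hs\big)^2\le3D^2+4h^2s^2 .$$

This proves the second claim. ∎

## Appendix B: Worst-Case Constructions

### B.1 Proof of Theorem 5.1

**A slope whose local run is a translation.** Put $q=h/16$, $\rho=2\pi/K$ and $v=\rho/\eta_l$. Define

$$\chi(\phi)=\phi+q\sin\phi,\qquad M(y)=\chi\big(\chi^{-1}(y)-\rho\big),\qquad V(y)=\frac{y-M(y)}{\eta_l}.$$

The map $\chi$ is an increasing diffeomorphism with $\chi(\phi+2\pi)=\chi(\phi)+2\pi$. Hence $V$ is positive and $2\pi$-periodic. A gradient step with slope $V$ is the map $M$, and its $K$-th iterate is

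$$M^K(y)=y-2\pi .\tag{11}$$

Write $\operatorname{sinc}\rho=\sin\rho/\rho$. At $y=\chi(\phi)$,

$$V(y)=v\big[1+q\operatorname{sinc}(\rho/2)\cos(\phi-\rho/2)\big],$$

$$|V'(y)|=\frac{q\,|\cos\phi-\cos(\phi-\rho)|}{\eta_l(1+q\cos\phi)}\le\frac{q\rho}{\eta_l(1-q)}\le\frac L2 .$$

Integrating with $\mathrm dy=(1+q\cos\phi)\,\mathrm d\phi$, the mean of $V$ over a period is

$$\bar v=v\big(1+\tfrac12q^2\operatorname{sinc}\rho\big).$$

For $K\ge3$, we have $\operatorname{sinc}\rho\ge0.41$ and $\operatorname{sinc}^2(\rho/2)\ge0.68$. The function $\psi(y)=\int_0^y(V-\bar v)$ is $2\pi$-periodic, and

$$\bar v-v\ge\frac{vq^2}5,\qquad |\psi'|\le\sqrt2\,vq,\qquad \frac1{2\pi}\int_0^{2\pi}\psi'(y)^2\,\mathrm dy\ge\frac{1-q}2\cdot0.68\,v^2q^2\ge\frac{v^2q^2}3 .\tag{12}$$

**One block.** For a phase $\theta$, define two losses on $\mathbb R^2$:

$$f_1(y,z)=\psi(y-\theta)+\bar v(y-z),\qquad f_2(y,z)=\psi(z-\theta)-\bar v(y-z).$$

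Both are $L/2$-smooth, and $\|\nabla f_i-\nabla f\|^2\le2(\bar v+vq)^2\le4v^2$. Their average is $f=\frac12[\psi(y-\theta)+\psi(z-\theta)]$. Since $2\pi=vh/L$, its oscillation is at most $2\pi\sqrt2\,vq\le4v^2h^2/L$.

By (11), at every point and for every phase,

$$\bar g_1=(v,-\bar v),\qquad \bar g_2=(-\bar v,v).$$

If the weights sum to one, the two coordinates of $\sum_i\tilde\lambda_i\bar g_i$ sum to $v-\bar v$. Therefore

$$\Big\|\sum_i\tilde\lambda_i\bar g_i\Big\|^2\ge\frac{v^2q^4}{50},\qquad \|\bar g_i\|^2\le3v^2 .$$

The ratio of these bounds is $150/q^4\le10^7/h^4$.

**Hiding the stationary points.** Take the direct sum of $n=\lceil72\log(2T)\rceil$ blocks, with independent phases uniform on $[0,2\pi)$. The server receives the same updates for all phases, so its iterates are independent of the phases.

Condition on the server's randomness. At each iterate, $\|\nabla f\|^2$ is a sum of $n$ independent variables. By (12), each lies in $[0,v^2q^2]$ and has mean at least $v^2q^2/6$. Hoeffding's inequality gives

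$$\Pr\big(\|\nabla f(x^t)\|^2\le nv^2q^2/12\big)\le e^{-n/72}\le\frac1{2T}.$$

By a union bound and Fubini's theorem, there are fixed phases for which all $T$ iterates exceed this level with probability at least $1/2$ over the server's randomness. For these phases,

$$\min_{t<T}\mathbb E\|\nabla f(x^t)\|^2\ge nv^2q^2/24 .$$

**Scaling.** Replacing $f_i(x)$ by $a^2f_i(x/a)$ preserves smoothness and multiplies gradients and updates by $a$. Make this replacement before fixing the phases, with $a^2=\sigma_g^2/(4nv^2)$. The estimates above then give (i)–(iii).

**Bounded losses.** By translation, assume $x^0=0$. In each unscaled block, replace $y-z$ by $\operatorname{sat}(y-z)$. Here $\operatorname{sat}$ is a bounded smooth function that equals the identity on $[-5\pi,5\pi]$ and satisfies $|\operatorname{sat}'|\le1$ and $|\operatorname{sat}''|\le L/(4\bar v)$.

The losses are now bounded and $L$-smooth. The average $f$ and the dissimilarity bound are unchanged. After scaling, the bound on the losses does not depend on $n$.

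A local run started at $y=z$ stays in the region $|y-z|\le2\pi+\eta_lK\bar v\le5\pi$, so its update is unchanged. FedAvg uses the weights $(\frac12,\frac12)$. So does FedAWARE, because the two constant updates have equal norms. Both methods therefore remain on $y=z$ in every block, and their runs are unchanged. ∎

### B.2 Proof of Theorem 5.2

**Upper bound in (i).** Corollary 4.1 and $h/(L\beta)=1/\eta_g$ give

$$\mathcal C=O\Big(\frac{F^*}{\beta T}+\frac{\sigma_g^2}{\eta_gT}+h^4\sigma_g^2\Big).$$

Also, (5) gives $\|\nabla f-\bar G\|\le\frac87h(\|\nabla f\|+\sigma_g)$, and hence $\|\nabla f-\bar G\|\le\frac16\|\bar G\|+\frac43h\sigma_g$. Lemma A.4 with $\Phi=f$ then yields $\mathcal C=O(F^*/(\beta T)+h^2\sigma_g^2)$. Take the smaller of the two bounds.

For the lower bound in (i), it suffices to attain each of the three terms separately. Put $\tau=\eta_lK$.

**The optimization term.** Let $g^2=F^*/(2\beta T)$ and $x^0=0$. Give all clients the same loss on $\mathbb R$. Its slope is $-g$ up to the point $g(\beta T+\tau)$, then rises to zero at rate $L$, and stays zero afterwards.

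Since $\beta LT\ge1$, the gap is $g^2(\beta T+\tau+\frac1{2L})\le F^*$. All local runs stay in the linear part, so $\mathcal C=g^2$. We call this problem the *ramp*.

**The transient term.** Let $\mu^2=\min\{L^2,1/(\tau\beta T)\}$. Take two equally weighted clients with $f_2=-f_1$, where $f_1'(x)$ is $\mu x$ clipped to $[-\sigma_g,\sigma_g]$. Then $f\equiv0$. While no clipping occurs, $\bar G(x)=-\kappa x$, where the binomial expansion gives

$$\kappa=\frac{(1+\eta_l\mu)^K+(1-\eta_l\mu)^K-2}{2\tau}\in\Big[\frac{\tau\mu^2}4,\ \tau\mu^2\Big].\tag{13}$$

Start at $x^0=\sigma_g/(4\mu)$. Since $\beta\kappa T\le1$, the server iterates lie in $[x^0,ex^0]$. The local iterates lie in $[0,e^{9/8}x^0]\subset[0,\sigma_g/\mu]$, so clipping never occurs. Hence

$$\mathcal C\ge(\kappa x^0)^2\ge\frac{\sigma_g^2}{256}\min\Big\{h^2,\frac1{\eta_gT}\Big\}.$$

**The floor.** Use the problem of Theorem 5.1 with constant updates, started at a minimizer of the periodic function $f$. The initial gap is zero, and $\mathcal C\ge ch^4\sigma_g^2$. This completes (i).

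**Part (ii).** Fix $F>0$. Take the direct sum of the ramp with $g^2=F/(2\beta T)$ and the problem of Theorem 5.1 for FedAvg with $\sigma_g^2=(\gamma-1)g^2$. Then $\mathcal D\le\gamma g^2\le\gamma\mathcal C$, and we may take

$$\Delta=F+\frac{(h^2+3h)\sigma_g^2}L\le F\Big(1+\frac{2\gamma}{\eta_gT}\Big)\le3F .$$

Every iterate with $t<T$ satisfies $\|\nabla f(x^t)\|^2\ge g^2\big(1+c(\gamma-1)h^2\big)$. This proves (ii), after decreasing $c$. ∎

**Necessity of a finite gap.** Let $K\ge2$. Take equally weighted losses $f_1=Lx^2/2$ and $f_2=-L'x^2/2$, with $L'<L$ close to $L$. Their average is bounded below, but both cases of Assumption 4.3 fail.

By (13) with $\mu=L$ and continuity in $L'$, we have $\bar G(x)=-\kappa x$ with $\kappa\ge hL/5$. Also $|\bar g_i(x)|\le e^hL|x|$. Thus Assumption 4.4 holds with $\gamma=33h^{-2}$ and $\zeta=0$, and $\gamma h^4\le1/8$ whenever $h\le1/17$. Nevertheless $x^t=(1+\beta\kappa)^tx^0$, so $|f'(x^t)|\to\infty$ for every $x^0\ne0$.
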